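# Sharing the Cost of Overfitting: Optimal Generalization for Group Envy-Freeness and Group Equitability

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Group envy-freeness and group equitability are enforced on a sample but are meant to hold on a population. Uniform convergence bounds for such constraints charge the full dimension of the classifier family to every group. This paper shows that the dimension needs to be paid only once. Each classifier spreads a single budget, equal to the graph dimension of the family, over the individuals, and each group pays only for the share that it contains. The groups may overlap arbitrarily, and no logarithmic factor multiplies the dimension. This strengthens the generalization theorem of Hossain, Mladenovic, and Shah, and gives sample bounds that we prove optimal for every family of graph dimension at least two. It also determines, up to constants, the minimax sample complexity of learning a classifier that is envy-free within and between disjoint groups. That task can need far fewer samples than uniform convergence does, whereas group equitability admits no such saving.

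**CCS CONCEPTS:** • Computing methodologies → Machine learning; • Applied computing → Economics.

**KEYWORDS:** Group envy-freeness, group equitability, sample complexity, graph dimension

## 1 INTRODUCTION

A classifier that assigns loans or advertisements distributes outcomes among people who have preferences over them. It can therefore be judged by the standards of fair division. Hossain, Mladenovic, and Shah [8] introduced two such standards for groups. *Group envy-freeness* asks that, on average, a group like its own outcomes at least as much as those of another group. *Group equitability* asks that two groups enjoy the same average utility.

The main theorem of [8] is that both notions generalize. For mixtures of linear one-vs-all classifiers with $d$ classes and $m$ features, and a set $\mathcal G$ of pairs of groups, its Theorems 4 and 5 give error $\epsilon$ with probability $1-\delta$ from

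$$O\left(\frac{d^3m\ln(dm/\epsilon)+\ln(|\mathcal G|/\delta)}{\epsilon^2}\right)$$

samples. The quantity controlled there is the violation multiplied by the masses of the two groups. Using that bound to control the violation itself, for groups of mass $\gamma$, costs a further factor of $\gamma^{-4}$.

Bounds for conditional averages [2, 13] do better. They give error roughly $\sqrt{D/n_G}$ on a group with $n_G$ sample points, where $D$ is the dimension of the family. However, they allow one classifier to overfit every group to this extent at the same time, although all groups are served by the same parameters.

This leads to the question studied here: *How much can one classifier overfit many groups at once, and how much data does fairness really require?*

### 1.1 Our Contributions

Let $D$ be the graph dimension of the family, let there be $g$ groups, and put $L=\ln(2g/\delta)$.

Section 4 proves the main result. With probability $1-\delta$, every mixture $h$ has a *probability distribution* $\mu_h$ over individuals such that each group $G$ contributes error

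$$O\left(\sqrt{\frac{D\,\mu_h(G)+L}{n_G}}\right)$$

to the envy and inequity of the pairs containing it. Even the crude estimate $\mu_h(G)\le1$ gives sample size $O((D+L)/(\gamma\epsilon^2))$. In the bound of [8], it replaces $d^3m\ln(dm/\epsilon)$ by $dm\ln d$.

Section 5 shows that these sample sizes are optimal for every family with $D\ge2$, even if empirical averages are replaced by arbitrary estimators.

Section 6 uses the full theorem to go below the cost of uniform convergence. For disjoint groups that are identifiable from the features, learning a classifier with excess risk $\alpha$ that is $\epsilon$-envy-free within and between groups takes

$$\Theta\left(\frac{D+\ln(1/\delta)}{\alpha^2}+\frac{D}{\max\{\alpha,\gamma\}\,\epsilon^2}+\frac{L}{\gamma\epsilon^2}\right)$$

samples. For $\gamma=1/g$ and constant $\alpha$, this is $\Theta((D+gL)/\epsilon^2)$. In contrast, $\Omega(gD/\epsilon^2)$ samples are necessary for equitability, for overlapping groups, and for envy-freeness imposed only between distinct groups.

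### 1.2 Related Work

**Envy-free classification.** The definitions and the theorem that we improve are from Hossain et al. [8]. They build on Balcan et al. [1], who study the generalization of individual envy-freeness.

**Generalization on groups.** The closest bounds are those of Balsubramani et al. [2] and Tosh and Hsu [13]. For a loss class of pseudo-dimension $D$, the latter give error $O(\sqrt{(D\ln n+L)/n_G})$ on each group. For finitely many groups, standard chaining removes the $\ln n$. The new element here is the factor $\mu_h(G)$. Cousins et al. [3] also show that groups benefit from sharing a model, by localizing the minimizer of a fair objective. Our bound holds for all classifiers simultaneously.

**Learning with many groups.** In multi-group learning with bounded overlap, Okoroafor [10] obtains conditional excess-risk guarantees with leading term $\widetilde O(D/(\gamma\epsilon^2))$. Bounds that are additive in the model complexity and the number of groups are known when the learner may choose which group to sample [7]. Our learner receives only iid data.

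**Techniques.** The graph dimension is due to Natarajan [9], and its role in empirical risk minimization is studied in [5]. Our main lemma combines Maurey's sampling argument [12] with a duality step in the spirit of Pietsch's domination theorem [11]. Training on one sample and correcting on another follows Woodworth et al. [17]. Choice from a common menu is a classical source of envy-freeness [15]. The lower bounds use Assouad's method and the second-moment method for testing [14].

## 2 PRELIMINARIES

We use the model of [8]. An individual $x^+\in\mathcal X^+$ consists of a feature vector $x\in\mathcal X$ and arbitrary side information, which is observed only in training. The classes are $\mathcal Y=[d]$, with $d\ge2$. We view a distribution in $\Delta(\mathcal Y)$ as a vector in $\mathbb R^d$, and a class as a point mass. The sample $S=(x_1^+,\dots,x_n^+)$ is drawn iid from $P$. We assume the usual measurability conditions, and all implied constants are absolute.

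**Classifiers:** $\mathcal H$ is a family of maps $\mathcal X\to\mathcal Y$. We write $\Delta(\mathcal H)$ for its finite mixtures, with any number of components.

**Utility:** Individual $x^+$ has a utility vector $u(x^+)$ and values a lottery $q$ at $\langle u(x^+),q\rangle$. As in [8], utilities are nonnegative and sum to one.

**Loss:** When the side information includes a true label, $R(h)$ denotes the expected zero-one loss of $h$.

**Definition 1.** *A set $T\subseteq\mathcal X$ is graph-shattered by $\mathcal H$ if there is a witness $f:T\to\mathcal Y$ such that every subset of $T$ equals $\{x\in T:h(x)=f(x)\}$ for some $h\in\mathcal H$. The **graph dimension** of $\mathcal H$ is the largest size of such a set.*

Throughout, $\mathcal H$ has graph dimension at most $D$, where $1\le D<\infty$, and $\sigma_1,\dots,\sigma_n$ are independent uniform signs. We use Dudley's bound for VC classes [16, Sections 8.1 and 8.3] in the following form. If $A\subseteq\{0,1\}^n$ has VC dimension at most $D$ and $c\in\mathbb R^n$, then

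$$\mathbb E\sup_{a\in A}\sum_i\sigma_ic_ia_i\le C_0\sqrt D\,\|c\|_2.\tag{1}$$

This is the entropy integral combined with the VC covering bound for the probability measure $c_i^2/\|c\|_2^2$.

## 3 GROUP ENVY-FREENESS AND GROUP EQUITABILITY

**Groups:** Let $\mathcal C$ be a collection of $g$ arbitrary subsets of $\mathcal X^+$. Group $G$ has mass $p_G=P(G)>0$ and contains $n_G$ sample points. We take $\delta\le1/2$, so that $L=\ln(2g/\delta)>1$. Dividing $\delta$ by a constant changes $L$ by a constant factor, and we do so without comment when intersecting a bounded number of events.

**Envy and inequity:** The mean utility vector, mean outcome, and welfare of $G$ are

$$u_G=\mathbb E[u(x^+)\mid G],\qquad q_G(h)=\mathbb E[h(x)\mid G],\qquad w_G(h)=\mathbb E[\langle u(x^+),h(x)\rangle\mid G].$$

The group envy and the signed group inequity of [8] can then be written as

$$V_{G,\widehat G}(h)=\langle u_G,q_{\widehat G}(h)\rangle-w_G(h),\qquad Q_{G,\widehat G}(h)=w_G(h)-w_{\widehat G}(h).$$

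A classifier is $\epsilon$-group-envy-free on a pair if $V\le\epsilon$, and $\epsilon$-group-equitable if $|Q|\le\epsilon$. A superscript $S$ replaces each conditional expectation by the average over the sample points in the group. If $n_G=0$, we use an arbitrary fixed member of $G$.

**The error of a group:** Let $\Phi$ consist of the map $u$ and the constant maps $x^+\mapsto u_{G'}$ for $G'\in\mathcal C$. These are at most $g+1$ maps into $\Delta(\mathcal Y)$, and they do not depend on $S$. Define

$$\rho_G(h)=\max_{\phi\in\Phi}\left|\mathbb E^S[\langle\phi,h\rangle\mid G]-\mathbb E[\langle\phi,h\rangle\mid G]\right|,\qquad r_G=\|u_G^S-u_G\|_\infty,$$

and let $e_G(h)=\rho_G(h)+r_G$. The identity

$$V^S_{G,\widehat G}-V_{G,\widehat G}=\langle u_G^S-u_G,q^S_{\widehat G}\rangle+\langle u_G,q^S_{\widehat G}-q_{\widehat G}\rangle-(w_G^S-w_G)$$

and the definition of $Q$ give

$$\max\left\{|V^S_{G,\widehat G}(h)-V_{G,\widehat G}(h)|,\ |Q^S_{G,\widehat G}(h)-Q_{G,\widehat G}(h)|\right\}\le e_G(h)+e_{\widehat G}(h).\tag{2}$$

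It therefore suffices to control the errors $e_G(h)$.

## 4 GENERALIZATION

The argument has three stages. Lemma 1 uses the normalization of utilities to remove the number of classes and the mixture size. Lemma 2 constructs the distribution $\mu_h$ for sums with random signs. Theorem 1 transfers the result to the population.

**Lemma 1.** *Fix $x_1,\dots,x_n\in\mathcal X$ and vectors $v_i\in\mathbb R^d$ with $\|v_i\|_1\le c_i$. For $t>0$, with probability at least $1-e^{-t}$,*

$$\sup_{h\in\Delta(\mathcal H)}\sum_i\sigma_i\langle v_i,h(x_i)\rangle\le C_1\|c\|_2\sqrt{D+t},\qquad\text{where } C_1=C_0+2.$$

*Proof.* Call the supremum $F$. By linearity, it may be taken over $\mathcal H$. The unit $\ell_1$ ball is the convex hull of the signed coordinate vectors. Hence there are random signs $\eta_i$ and classes $Y_i$, independent of $\sigma$, with

$$\langle v_i,h(x_i)\rangle=c_i\,\mathbb E\big[\eta_i\mathbb 1[h(x_i)=Y_i]\big]\qquad\text{for all }h\in\mathcal H.$$

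By Jensen's inequality, $\mathbb EF\le\mathbb E\sup_{h\in\mathcal H}\sum_i\sigma_i\eta_ic_i\mathbb 1[h(x_i)=Y_i]$.

Condition on $\eta$ and $Y$. The vectors $(\mathbb 1[h(x_i)=Y_i])_i$ cannot shatter two indices with the same feature vector, so their VC dimension is at most $D$. Thus (1) gives $\mathbb EF\le C_0\sqrt D\|c\|_2$.

Changing $\sigma_i$ changes $F$ by at most $2c_i$. By McDiarmid's inequality, $F\le\mathbb EF+\|c\|_2\sqrt{2t}$ with probability at least $1-e^{-t}$. □

Applying Lemma 1 to each group separately would charge $D$ to each. We instead apply it to weighted combinations of groups. There are too many dense combinations for a direct union bound to be useful, so we thin them at random.

**Lemma 2.** *Fix $x_1^+,\dots,x_n^+$, and let*

$$Z_G(h)=\frac1{\sqrt{n_G}}\max_{\phi\in\Phi}\Big|\sum_{i:\,x_i^+\in G}\sigma_i\langle\phi(x_i^+),h(x_i)\rangle\Big|,$$

*with $Z_G(h)=0$ if $n_G=0$. With probability at least $1-\delta/64$, every $h\in\Delta(\mathcal H)$ has a probability distribution $\mu$ on these $n$ individuals such that*

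$$Z_G(h)^2\le C_2\,(D\mu(G)+L)\qquad\text{for all }G\in\mathcal C.$$

*Proof.* Discard the groups with $n_G=0$. For $a\in\mathbb Z_{\ge0}^{\mathcal C}$, define

$$c(a)_i=\sum_{G\ni x_i^+}\frac{a_G}{\sqrt{n_G}},\qquad t(a)=\sum_{G:\,a_G>0}(a_G+5L).$$

*Step 1: integer weights.* Fix $a\ne0$. For each $G$ in its support, fix a sign $\eta_G$ and a map $\phi_G\in\Phi$. The vectors

$$v_i=\sum_{G\ni x_i^+}\frac{a_G\,\eta_G\,\phi_G(x_i^+)}{\sqrt{n_G}}$$

satisfy $\|v_i\|_1\le c(a)_i$. Apply Lemma 1 to them with $t=t(a)$. Summed over all $a$, signs, and maps, the failure probabilities are at most

$$\Big(1+2(g+1)e^{-5L}\sum_{k\ge1}e^{-k}\Big)^g-1\le\exp(4g^2e^{-5L})-1\le\delta/64.$$

Outside this failure event, we may choose the signs and maps that attain $Z_G(h)$. This gives

$$\sum_Ga_GZ_G(h)\le C_1\|c(a)\|_2\sqrt{D+t(a)}\quad\text{for all }h\in\Delta(\mathcal H),\ a\in\mathbb Z_{\ge0}^{\mathcal C}.\tag{3}$$

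*Step 2: fractional packings.* Assume (3), fix $h$, and put $b_G=\lfloor Z_G(h)\rfloor$. Call $\lambda\in\mathbb R_{\ge0}^{\mathcal C}$ a *packing* if $\sum_{G\ni x_i^+}\lambda_G\le1$ for every $i$. In particular, each $\lambda_G\le1$.

Given a packing, independently set $a_G=b_G$ with probability $\lambda_G$, and $a_G=0$ otherwise. Let $A=\sum_G\lambda_Gb_G^2$. Then $\mathbb E\sum_Ga_GZ_G(h)\ge A$. Moreover,

$$\mathbb E\,c(a)_i^2\le\sum_{G\ni x_i^+}\frac{\lambda_Gb_G^2}{n_G}+\Big(\sum_{G\ni x_i^+}\frac{\lambda_Gb_G}{\sqrt{n_G}}\Big)^2\le2\sum_{G\ni x_i^+}\frac{\lambda_Gb_G^2}{n_G},$$

where the first inequality uses independence, and the second uses Cauchy–Schwarz and the packing condition. Summing over $i$ yields $\mathbb E\|c(a)\|_2^2\le2A$.

Now take expectations in (3) and apply Cauchy–Schwarz:

$$A\le C_1\sqrt{2A}\,\Big(D+\sum_G\lambda_G(b_G+5L)\Big)^{1/2}.$$

Put $M=2C_1^2$ and $k_G=b_G^2-Mb_G-5ML$. We have shown that $\sum_G\lambda_Gk_G\le MD$ for every packing $\lambda$.

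*Step 3: duality.* By linear programming duality, there are $\nu_1,\dots,\nu_n\ge0$ with $\sum_i\nu_i\le MD$ and $\sum_{i:\,x_i^+\in G}\nu_i\ge k_G$ for all $G$. Increase $\nu_1$ until the total equals $MD$, and let $\mu=\nu/(MD)$. Then

$$b_G^2\le MD\mu(G)+Mb_G+5ML.$$

The claim follows from $Mb_G\le(b_G^2+M^2)/2$, $Z_G(h)\le b_G+1$, and $L>1$. □

We can now prove the main theorem.

**Theorem 1.** *There is an absolute constant $C$ such that, with probability at least $1-\delta$, every $h\in\Delta(\mathcal H)$ has a probability distribution $\mu_h$ on $\mathcal X^+$ with*

$$n_G\,e_G(h)^2\le C\,(D\,\mu_h(G)+L)\qquad\text{for all }G\in\mathcal C.$$

*For any single randomized classifier fixed in advance, the same holds without the term $D\mu_h(G)$.*

*Proof.* Consider the set of $z\in\mathbb R^{\mathcal C}$ for which some distribution $\mu$ on $\mathcal X^+$ satisfies $|z_G|\le\sqrt{D\mu(G)+L}$ for all $G$. This set is convex, because the square root is concave. It is compact, because $(\mu(G))_G$ ranges over a polytope. It is also symmetric and contains the unit cube. It is therefore the unit ball of a norm $\|\cdot\|_*$, and this norm is monotone in the absolute values of the coordinates.

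Put $m_G=np_G+L$. For a fixed $f:\mathcal X^+\to[0,1]$ vanishing outside $G$, Bernstein's inequality gives

$$\Big|\sum_i(f(x_i^+)-\mathbb Ef)\Big|\le\sqrt{8np_GL}+\frac{8L}3\le4\sqrt{m_GL},\tag{4}$$

except with probability $2e^{-4L}\le\delta/(64g^4)$. In particular, the event $E$ that $|n_G-np_G|\le4\sqrt{m_GL}$ for all $G$ has probability at least $1-\delta/64$. On $E$, we have $n_G\le5m_G$ and $m_G\le2n_G+18L$.

Let $f_{G,\phi,h}(x^+)=\mathbb 1[x^+\in G]\langle\phi(x^+),h(x)\rangle$, and define

$$W_G(h)=m_G^{-1/2}\max_{\phi\in\Phi}\Big|\sum_i\big(f_{G,\phi,h}(x_i^+)-\mathbb Ef_{G,\phi,h}\big)\Big|.$$

Define $W_G^\sigma(h)$ in the same way with summands $\sigma_if_{G,\phi,h}(x_i^+)$. For a fixed $h$, (4) shows that, with probability at least $1-\delta/32$,

$$W_G(h)\le4\sqrt L\ \text{ for all }G,\qquad\text{and hence }\|W(h)\|_*\le4.\tag{5}$$

Next we symmetrize. We claim that, for $\kappa>0$,

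$$\Pr\Big[\sup_h\|W(h)\|_*>2\kappa+4\Big]\le4\Pr\Big[\sup_h\|W^\sigma(h)\|_*>\kappa\Big].$$

Suppose that $S$ has a classifier $h$ with $\|W(h)\|_*>2\kappa+4$. An independent sample $(\bar x_i^+)$ satisfies (5) for this $h$ with probability at least $1/2$. In that case, the vector defined with summands $f(x_i^+)-f(\bar x_i^+)$ has norm above $2\kappa$. Multiplying these summands by $\sigma_i$ preserves their joint law over all $f$. If the signed vector has norm above $2\kappa$, then one of the two samples has $\sup_h\|W^\sigma(h)\|_*>\kappa$. This proves the claim.

On $E$, we have $W_G^\sigma\le\sqrt5Z_G$. Take $\kappa=\sqrt{5C_2}$ and apply Lemma 2 conditionally on $S$. The right side of the claim is then at most $\delta/8$. So, with probability at least $1-\delta/8$, every $h$ has a distribution $\mu_h$ with

$$W_G(h)\le(2\kappa+4)\sqrt{D\mu_h(G)+L}\qquad\text{for all }G.\tag{6}$$

It remains to pass to conditional averages. For $f=f_{G,\phi,h}$ and $\bar f=\mathbb E[f\mid G]\in[0,1]$,

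$$\sum_if(x_i^+)-n_G\bar f=\sum_i(f(x_i^+)-\mathbb Ef)+(np_G-n_G)\bar f.$$

On $E$, this gives $n_G\rho_G(h)\le\sqrt{m_G}\,(W_G(h)+4\sqrt L)$. If $n_G\ge L$, then $m_G\le20n_G$, and (6) yields $n_G\rho_G(h)^2=O(D\mu_h(G)+L)$. If $n_G<L$, the same bound holds because $\rho_G\le1$.

Finally, $r_G$ is at most the largest value of $\rho_G$ on a constant deterministic classifier. These classifiers have graph dimension at most one, so the argument above, applied to them, gives $n_Gr_G^2=O(L)$. The failure probabilities sum to less than $\delta$. For a fixed classifier, use (5) in place of (6). □

To compare with [8], recall the *pair model* used there. The sample consists of $n$ iid pairs $(x_1^+,x_2^+)$ from any joint distribution. The violations are differences of the quantities

$$U_{ab}=\mathbb E\big[\langle u(x_a^+),h(x_b)\rangle\,\mathbb 1[x_1^+\in G,\ x_2^+\in\widehat G]\big],\qquad a,b\in\{1,2\},\quad (G,\widehat G)\in\mathcal G.$$

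**Theorem 2.** *Let $\epsilon\le1$. For a sufficiently large absolute constant $C'$, each of the following holds with probability at least $1-\delta$, simultaneously for all $h\in\Delta(\mathcal H)$.*

1. *If all masses are at least $\gamma$ and $n\ge C'(D+L)/(\gamma\epsilon^2)$, then $e_G(h)\le\epsilon$ for all $G$.*
2. *Suppose that all masses are at least $\gamma$, each individual lies in at most $s$ groups, and $n\ge C'L/(\gamma\epsilon^2)$. Then*
$$\sum_{G:\,e_G(h)>\epsilon}p_G\le\frac{C'sD}{n\epsilon^2}.$$
3. *In the pair model, if $n\ge C'(D+\ln(2|\mathcal G|/\delta))/\epsilon^2$, then all empirical violations are within $\epsilon$ of their population values.*

*Proof.* In parts 1 and 2, a Chernoff bound gives $n_G\ge np_G/2$ for all $G$, and we also have $CL\le np_G\epsilon^2/4$. By Theorem 1, $e_G(h)>\epsilon$ then implies

$$p_G\le\frac{4CD\,\mu_h(G)}{n\epsilon^2}.$$

In part 1, this contradicts $p_G\ge\gamma$. Part 2 follows from $\sum_G\mu_h(G)\le s$.

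For part 3, fix $a$ and $b$. Regard a pair as one individual with features $x_b$ and utility $u(x_a^+)$. Take as groups the sets $G\times\widehat G$ with $(G,\widehat G)\in\mathcal G$ and positive mass. By (6), every $U_{ab}$ is estimated within $O(\sqrt{(n+L)(D+L)}/n)$, which is at most $\epsilon/2$. □

**Linear one-vs-all classifiers.** Let $h_w(x)=\arg\max_y\langle w_y,x\rangle$ on $\mathbb R^m$, with ties going to the smallest class. Known arguments determine the graph dimension of this family.

For the upper bound, we use the usual counting argument (compare [6]). Agreement with a witness on $N\ge m$ points is determined by at most $Nd$ homogeneous linear inequalities in $w\in\mathbb R^{dm}$. If the points are graph-shattered, Sauer's lemma gives $2^N\le(eN/m)^{dm}$. Hence $N=O(dm\ln d)$.

For the lower bound, set $w_1=0$ and fix the last feature to $1$. The region of class 1 is then an arbitrary intersection of $d-1$ halfspaces in $\mathbb R^{m-1}$. Intersections of $k\ge2$ halfspaces in dimension $r\ge4$ have VC dimension $\Omega(rk\ln k)$ [4], and single halfspaces have VC dimension $r+1$.

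Thus the graph dimension is $\Theta(dm\ln d)$ for $m\ge5$. Theorem 2 and Theorem 3 below then give the sample complexity in the setting of [8]:

$$\Theta\left(\frac{dm\ln d+\ln(|\mathcal G|/\delta)}{\epsilon^2}\right).$$

## 5 IMPOSSIBILITY OF FASTER GENERALIZATION

All lower bounds in this paper assume $\gamma\le1/4$, $\epsilon\le1/200$, and $\delta\le1/8$. We first put two standard arguments into the form that we need.

Let $I=\{\pm1,\dots,\pm N\}$, and let $\omega\in\{\pm1\}^I$ satisfy $\omega_{-i}=-\omega_i$. A *core* of mass $\beta$ and gap $\theta$ is a subpopulation of mass $\beta$ in which each member has a uniform index $i\in I$ and a coin. The coin lands heads with probability $\eta_{\omega_i}$, where $\eta_{\pm1}\in[1/4,3/4]$ and $|\eta_1-\eta_{-1}|\le2\theta$. The population depends on $\omega$ only through these coins. For $\pi\in[0,1]^I$, put

$$\chi(\pi)=\frac1{2N}\sum_{i\in I}\omega_i\pi_i\in[-1/2,1/2].$$

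**Lemma 3.** *Suppose that, for every $\omega$, an algorithm with $n$ samples outputs $\pi$ satisfying $\chi(\pi)\ge1/4$ with probability at least $7/8$. Then $n=\Omega(N/(\beta\theta^2))$.*

*Proof.* Draw $\omega$ uniformly. The assumption gives $\mathbb E\chi\ge7/32-1/16>1/8$. Flipping $\omega_i$ and $\omega_{-i}$ changes the law of one sample by KL divergence at most $\kappa=22\beta\theta^2/N$. Pinsker's inequality gives $\mathbb E[\omega_i\pi_i]\le\frac12\sqrt{n\kappa/2}$ for each $i$. Hence $n\kappa\ge1/8$. □

**Lemma 4.** *Let $P_1,\dots,P_K$ have densities $1+\xi_j$ with respect to $P_0$, where $\mathbb E_0\xi_j^2\le\kappa$ and $\mathbb E_0\xi_j\xi_k=0$ for $j\ne k$. Suppose that a test with $n$ samples rejects with probability at most $\delta$ under $P_0$, and at least $1-\delta$ under each other $P_j$. Then $n\ge\ln(K/(2\delta))/\kappa$.*

*Proof.* Let $\Lambda$ be the density of $K^{-1}\sum_jP_j^n$ with respect to $P_0^n$. Orthogonality gives $\mathbb E_0\Lambda^2\le1+e^{n\kappa}/K$. Cauchy–Schwarz on the rejection event gives $(1-\delta)^2\le\delta(1+e^{n\kappa}/K)$. Since $\delta\le1/8$, this implies $e^{n\kappa}\ge K/(2\delta)$. □

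When $K\ge g/5$, the logarithm in Lemma 4 is $\Omega(L)$.

**Theorem 3.** *Let $\mathcal H$ be any family of graph dimension exactly $D\ge2$, and let $g\ge2$. Suppose that, on every instance with at most $g$ groups of mass at least $\gamma$, an algorithm estimates $V_{G,\widehat G}(h)$ within $\epsilon$ for all pairs and all $h\in\mathcal H$, with probability at least $1-\delta$. Then it uses $\Omega((D+L)/(\gamma\epsilon^2))$ samples. The same holds for $Q$.*

*In the pair model, $\Omega((D+\ln(|\mathcal G|/\delta))/\epsilon^2)$ samples are necessary for $\epsilon\le1/1600$.*

*Proof.* Put $\theta=32\epsilon$. Take a graph-shattered set of size $D$ with witness $f$, and a point $z_0$ in it. An individual located at $z$ is either a *fan*, with utility $1$ for $f(z)$, or *neutral*, with utility $1/d$ for every class. The type is side information.

In both constructions below, all remaining mass forms a neutral group $\widehat G$ at $z_0$, and we consider only classifiers with $h(z_0)=f(z_0)$. For these classifiers, $q_{\widehat G}$ and $w_{\widehat G}$ do not vary. Estimates of either $V_{G,\widehat G}$ or $Q_{G,\widehat G}$ therefore give all differences $w_G(h)-w_G(h')$ within $2\epsilon$.

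*The term $D$.* For $D=2$, this term is dominated by $L$, so assume $D\ge3$. Let $N=\lfloor(D-1)/2\rfloor$. Let $G$ be a core of mass $\gamma$ on further shattered points $(z_i)_{i\in I}$. A member at $z_i$ is a fan with probability $1/2+\theta\omega_i$.

For $A\subseteq I$, choose $h_A$ that agrees with $f$ at $z_i$ exactly when $i\in A$. Then

$$w_G(h_A)-w_G(h_\emptyset)=\frac{|A|}{4N}+\theta\chi(\mathbb 1_A).$$

So every $\chi(\mathbb 1_A)$ is estimated within $1/16$. The true maximum is $1/2$, and hence the set with the largest estimate has $\chi\ge3/8$. Lemma 3 gives $n=\Omega(D/(\gamma\epsilon^2))$.

*The term $L$.* Put mass $2\gamma$ at a second shattered point $z_1$. Give each individual there $K=g-1$ independent uniform signs $\tau_1,\dots,\tau_K$ as side information. Let $G_j$ consist of those with $\tau_j=1$. Such an individual is a fan with probability $1/2$ under $P_0$, and with probability $1/2+\theta\tau_j$ under $P_j$. The hypotheses of Lemma 4 hold with $\kappa=8\gamma\theta^2$.

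Choose $h$ and $h'$ with $h(z_1)=f(z_1)\ne h'(z_1)$. The difference $w_{G_j}(h)-w_{G_j}(h')$ equals $1/2$ under $P_0$ and $1/2+\theta$ under $P_j$. Reject if some estimated difference exceeds $1/2+\theta/2$. Lemma 4 gives $n=\Omega(L/(\gamma\epsilon^2))$.

*The pair model.* Use the same instances with $\gamma=1/4$ and joint distribution $P\times P$. They involve at most $g-1$ pairs of groups. The violations equal $V$ or $Q$ times a known constant $p_Gp_{\widehat G}\ge1/8$, and $n$ pairs amount to $2n$ individuals. □

## 6 LEARNING WITHOUT UNIFORM CONVERGENCE

Theorem 3 concerns estimating the fairness of all classifiers, whereas a learner needs only one good classifier. By part 2 of Theorem 2, a classifier can overfit disjoint groups only if their total mass is small. It may therefore be cheaper to repair those groups afterwards.

**Definition 2.** *Fix a fairness notion and a set of pairs $\mathcal G$. Let $\mathrm{OPT}$ be the infimum of $R(h)$ over the $h\in\Delta(\mathcal H)$ that are exactly fair on the population, with $\inf\emptyset=\infty$. An **$(\epsilon,\alpha,\delta)$-learner** outputs, with probability at least $1-\delta$, an $\epsilon$-fair randomized classifier of risk at most $\mathrm{OPT}+\alpha$. It must do so whenever all groups have mass at least $\gamma$. Its output need not lie in $\Delta(\mathcal H)$.*

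### 6.1 Optimal Learning of Group Envy-Free Classifiers

Suppose that the groups are disjoint, that membership is determined by $x$, and that $\mathcal G=\mathcal C\times\mathcal C$. This includes the pairs $(G,G)$, which say that no group prefers a random reshuffling of its own outcomes. These constraints hold automatically when all members of a group share one utility vector. They also hold for every individually envy-free classifier.

**Theorem 4.** *In this setting, for $\epsilon,\alpha\le1$, group envy-freeness has an $(\epsilon,\alpha,\delta)$-learner that uses*

$$O\left(\frac{D+\ln(1/\delta)}{\alpha^2}+\frac{D}{\max\{\alpha,\gamma\}\,\epsilon^2}+\frac{L}{\gamma\epsilon^2}\right)\tag{7}$$

*samples. Conversely, let $D\ge4$, $3\le g\le1/\gamma$, and $\alpha\le1/32$. There is a binary family of graph dimension $D$ for which every learner needs this order of samples on some instance with at most $g$ groups.*

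*Proof of the upper bound.* Put $\tau=\epsilon/8$. Draw independent samples $S$ and $S'$, each of size $n$, a large constant times the expression in (7). The learner has three steps.

1. **Train.** Minimize the empirical risk on $S$ over $h\in\Delta(\mathcal H)$, subject to $V^S_{G,\widehat G}(h)\le2\tau$ for all pairs. If this is infeasible, output a constant classifier, which has zero envy.
2. **Audit.** Call a pair *violated* if $V^{S'}_{G,\widehat G}(h)>6\tau$. Choose $\mathcal B\subseteq\mathcal C$ containing at least one group of every violated pair, with $\sum_{G\in\mathcal B}n_G$ as small as possible.
3. **Repair.** Form the menu $\{q_G^{S'}(h):G\notin\mathcal B\}$. If $\mathcal B=\mathcal C$, let the menu contain only the uniform lottery. Give all members of each $G\in\mathcal B$ the menu item $q$ that maximizes $\langle u_G^{S'},q\rangle$. Use $h$ elsewhere, and call the result $\tilde h$.

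If $\mathrm{OPT}<\infty$, fix an exactly fair $h^*\in\Delta(\mathcal H)$ with $R(h^*)\le\mathrm{OPT}+\alpha/4$. With probability at least $1-\delta$, all of the following hold.

- **(a)** In both samples, each group $G$ has between $np_G/2$ and $2np_G$ points. This is a Chernoff bound.
- **(b)** For all $G$, we have $e_G(h^*)\le\tau$ on $S$ and $e_G(h)\le\tau$ on $S'$. This is the last statement of Theorem 1, since $h$ is independent of $S'$.
- **(c)** The set $\mathcal B^*=\{G:e_G(h)>\tau\text{ on }S\}$ has total mass at most $\max\{\alpha,\gamma\}/8$. This is part 2 of Theorem 2 with $s=1$.
- **(d)** On $\Delta(\mathcal H)$, empirical risks on $S$ are within $\alpha/8$ of true risks. This is part 1 of Theorem 2, with the single group $\mathcal X^+$ and utility $1$ for the true label.

We first check fairness. We claim that $w_G(\tilde h)\ge\langle u_G,q\rangle-7\tau$ for every group $G$ and menu item $q$.

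If $G\in\mathcal B$, then (b) gives $\|u_G^{S'}-u_G\|_\infty\le\tau$, so the item that $G$ receives is within $2\tau$ of its true favorite. If $G\notin\mathcal B$, then $q=q^{S'}_{G'}(h)$ for some $G'\notin\mathcal B$, possibly $G$ itself. The pair $(G,G')$ is not violated, so $\langle u_G^{S'},q\rangle-w_G^{S'}(h)\le6\tau$. The claim follows from (b) and $w_G(\tilde h)=w_G(h)$.

Now take any $\widehat G$. If $\widehat G\in\mathcal B$, its mean outcome is a menu item. Otherwise, by (b), $G$ values its mean outcome within $\tau$ of the menu item $q^{S'}_{\widehat G}(h)$. Hence $V_{G,\widehat G}(\tilde h)\le8\tau=\epsilon$.

We next bound the risk, for which we may assume $\mathrm{OPT}<\infty$. By (b) and (2), $h^*$ is feasible in the first step. By (d), $R(h)\le\mathrm{OPT}+\alpha/2$.

If $G,\widehat G\notin\mathcal B^*$, two applications of (2) give $V_{G,\widehat G}(h)\le4\tau$ and then $V^{S'}_{G,\widehat G}(h)\le6\tau$. So $\mathcal B^*$ is a candidate in the second step. By (a) and (c), $\mathcal B$ has total mass at most $\max\{\alpha,\gamma\}/2$.

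If $\gamma\ge\alpha$, this forces $\mathcal B=\emptyset$. Otherwise, the repair changes $h$ on mass at most $\alpha/2$. In both cases, $R(\tilde h)\le\mathrm{OPT}+\alpha$. □

Fairness in this proof uses only the last term of (7). The zero-one loss enters only through (d). For any other loss in $[0,1]$, the first term of (7) is replaced by the sample size for uniform convergence of that loss.

**Hard instances:** The remaining lower bounds share one construction. The classes are $\{0,1\}$, the features are pairs in $[D]\times\mathbb N$, and $\mathcal H_D$ consists of all binary functions of the first coordinate. Its graph dimension is $D$.

A *cell* is one feature vector. Each individual has utility $1$ for a favorite class. In a cell of *bias* $b$, the favorite is class 1 with probability $(1+b)/2$. If a classifier outputs class 1 with probability $\pi$ in each cell, then

$$w_G=\tfrac12+\mathbb E_G[b(\pi-\tfrac12)],\qquad V_{G,\widehat G}=\mathbb E_G[b]\,\mathbb E_{\widehat G}[\pi]-\mathbb E_G[b\pi].\tag{8}$$

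A core occupies $2N$ cells with distinct first coordinates, where $N=\lfloor D/2\rfloor-1$. Every other cell with a fixed true label uses one of two remaining first coordinates, according to that label. So $\mathcal H_D$ contains the *benchmark*, which outputs $\mathbb 1[\omega_i=1]$ on core cell $i$ and the true label elsewhere.

Write $\bar\pi$ for the average of $\pi$ on the core. The benchmark has $\bar\pi=\chi=1/2$. Put $\theta=32\epsilon$. We call an output *successful* if it meets the requirements of Definition 2.

*Proof of the lower bound in Theorem 4.* We treat the three terms separately.

*First term.* Use one group and zero biases, so that every classifier is fair. Let the population be a core whose coin is the true label, equal to 1 with probability $1/2+4\alpha\omega_i$. The risk is $1/2-8\alpha\chi$, so success implies $\chi\ge3/8$. Lemma 3 gives $\Omega(D/\alpha^2)$.

Alternatively, use a single cell whose true label is 1 with probability $1/2\pm4\alpha$. Success requires $\pi\ge7/8$ in one case and $\pi\le1/8$ in the other. Lemma 4 with $K=1$ gives $\Omega(\ln(1/\delta)/\alpha^2)$.

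*Second term.* Let $G$ be a core of mass $\beta=\max\{\gamma,8\alpha\}\le1/4$, with biases $\theta(1+\omega_i)$ and true label 0. Let $\widehat G$ be one cell holding the remaining mass, with bias 0 and true label 1. Write $\widehat\pi$ for its value of $\pi$. By (8), $\widehat G$ has zero envy, and

$$V_{G,\widehat G}=\theta(\widehat\pi-\bar\pi-\chi),\qquad V_{G,G}=-\theta\chi.$$

The benchmark is therefore fair, and its risk is $\beta/2$. A successful output satisfies $(1-\beta)(1-\widehat\pi)+\beta\bar\pi\le\beta/2+\alpha$, which implies $\widehat\pi-\bar\pi\ge3/8$. Fairness then gives $\chi\ge3/8-1/32$. Lemma 3 yields $\Omega(D/(\beta\epsilon^2))$.

*Third term.* Take $K=\lfloor g/3\rfloor$ single-cell groups $G_j$ of mass $\gamma$ and true label 0. Split the remaining mass equally between single-cell groups $\widehat G_0$ and $\widehat G_1$, with bias 0 and true labels 0 and 1. Under $P_0$, every $G_j$ has bias $-\theta$. Under $P_j$, the bias of $G_j$ alone changes to $\theta$. The functions $\xi_j$ have disjoint supports, so Lemma 4 applies with $\kappa=O(\gamma\theta^2)$.

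Under $P_0$, the benchmark is fair and has risk zero. Success under $P_0$ thus implies $\widehat\pi_1\ge1-3\alpha$ and $\widehat\pi_0\le3\alpha$. Since $V_{G_j,\widehat G_0}\le\epsilon$, it also implies $\pi_j\le\widehat\pi_0+1/32$. Under $P_j$, such an output has

$$V_{G_j,\widehat G_1}=\theta(\widehat\pi_1-\pi_j)>\theta/2>\epsilon.$$

So we obtain a test by rejecting whenever the output would be unsuccessful under $P_0$. Lemma 4 gives $\Omega(L/(\gamma\epsilon^2))$. □

### 6.2 Impossibility of Repair in Other Settings

For either fairness notion and arbitrary pairs of groups, part 1 of Theorem 2 shows that constrained risk minimization learns from

$$O\left(\frac{D+\ln(1/\delta)}{\alpha^2}+\frac{D+L}{\gamma\epsilon^2}\right)$$

samples. Just outside the setting of Theorem 4, the product $D/\gamma$ cannot be avoided, even if constant excess risk is allowed.

**Theorem 5.** *Let $D\ge4$ and $\alpha\le1/32$. Every $(\epsilon,\alpha,\delta)$-learner for $\mathcal H_D$ needs $\Omega(D/(\gamma\epsilon^2))$ samples in the worst case for each of the following requirements, even when membership is determined by $x$:*

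1. *group equitability between two disjoint groups;*
2. *group envy-freeness on two disjoint groups with $\mathcal G=\{(G,\widehat G),(\widehat G,G)\}$;*
3. *group envy-freeness with $\mathcal G=\mathcal C\times\mathcal C$, for at most $1/\gamma$ overlapping groups.*

*Proof.* Each instance has a core of mass $\gamma$ whose true labels are independent fair coins. All classifiers have the same risk on the core. Once the benchmark is shown to be fair, a successful output must therefore incur risk at most $\alpha$ outside the core. By Lemma 3, it suffices to show that success implies $\chi\ge1/4$.

*Part 1.* Let $G$ be the core, with biases $\theta\omega_i$. Let $\widehat G$ be one cell holding the remaining mass, with bias $\theta$ and true label 1. By (8),

$$Q_{G,\widehat G}=\theta(\chi-\widehat\pi+1/2),$$

which vanishes for the benchmark. Success implies $\widehat\pi\ge1-2\alpha$, and hence $\chi\ge1/2-1/16-1/32>1/4$.

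*Part 2.* Let $G$ be the core, with biases $\theta(2+\omega_i)$. Let $\widehat G$ hold the remaining mass in two cells. The first holds three quarters of it, with bias $\theta$ and true label 1. The second has bias $3\theta$ and true label 0. Write $\pi_1$ and $\pi_0$ for their respective values of $\pi$. By (8),

$$V_{G,\widehat G}=\theta\left(\tfrac32\pi_1+\tfrac12\pi_0-2\bar\pi-\chi\right),\qquad V_{\widehat G,G}=\tfrac34\theta\,(2\bar\pi-\pi_1-\pi_0).$$

Both vanish for the benchmark. For a successful output,

$$\theta\left(\tfrac12(\pi_1-\pi_0)-\chi\right)=V_{G,\widehat G}+\tfrac43V_{\widehat G,G}\le\tfrac73\epsilon.$$

Both cells have mass at least $1/8$, so $\pi_1-\pi_0\ge1-8\alpha\ge3/4$. Hence $\chi\ge3/8-7/96>1/4$.

*Part 3.* Give the core biases $\theta\omega_i$. Add $K=\lfloor1/(2\gamma)\rfloor$ cells, each with mass $\gamma$, bias $\theta/2$, and true label 0. Let $G_j$ be the union of the core and the $j$-th added cell. Let $\widehat G$ be one cell holding the remaining mass, with bias 0 and true label 1. By (8),

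$$V_{G_j,\widehat G}=\tfrac14\theta\,(\widehat\pi-\pi_j-2\chi).$$

This vanishes for the benchmark. The benchmark also has $V_{G_j,G_k}=-3\theta/16$ for all $j,k$, and $\widehat G$ has zero envy. So the benchmark is fair.

The added cells have total mass at least $1/4$, and so does $\widehat G$. Success therefore implies $\widehat\pi-K^{-1}\sum_j\pi_j\ge1-4\alpha\ge7/8$. Averaging the constraints $V_{G_j,\widehat G}\le\epsilon$ over $j$ gives $2\chi\ge7/8-1/8$, so $\chi>1/4$. □

## 7 DISCUSSION

The generalization errors of different groups draw on a common budget. Any one small group can be overfitted as badly as the usual bounds suggest, but a classifier cannot do this to many groups unless they overlap heavily.

Whether a learner can exploit this depends on the fairness notion. Under the conditions of Theorem 4, an envious group can be given a lottery that another group already receives, and this creates almost no new envy. Under equitability, a small group that is served poorly may force the welfare of everyone else down. Hossain et al. [8] found group envy-freeness to be the less demanding notion in their experiments. Theorems 4 and 5 exhibit a setting in which it provably needs less data.

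Two questions remain. Our learner assumes that the constrained training problem can be solved, and we do not address its computational cost. Also, the overlapping instance in Theorem 5 places some individuals in about $1/(2\gamma)$ groups. When each individual belongs to only a few groups, Theorem 2 still limits the overfitted mass, but we do not know whether it can be repaired cheaply.

## REFERENCES

[1] M.-F. Balcan, T. Dick, R. Noothigattu, and A. D. Procaccia. 2019. Envy-free classification. In *NeurIPS*.

[2] A. Balsubramani, S. Dasgupta, Y. Freund, and S. Moran. 2019. An adaptive nearest neighbor rule for classification. In *NeurIPS*.

[3] C. Cousins, I. E. Kumar, and S. Venkatasubramanian. 2024. To pool or not to pool: Analyzing the regularizing effects of group-fair training on shared models. arXiv:2402.18803.

[4] M. Csikós, A. Kupavskii, and N. H. Mustafa. 2018. Optimal bounds on the VC-dimension. arXiv:1807.07924. Journal version in *JMLR* 20 (2019).

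[5] A. Daniely, S. Sabato, S. Ben-David, and S. Shalev-Shwartz. 2015. Multiclass learnability and the ERM principle. *JMLR* 16.

[6] A. Daniely, S. Sabato, and S. Shalev-Shwartz. 2012. Multiclass learning approaches: A theoretical comparison with implications. In *NeurIPS*.

[7] N. Haghtalab, M. I. Jordan, and E. Zhao. 2022. On-demand sampling: Learning optimally from multiple distributions. In *NeurIPS*.

[8] S. Hossain, A. Mladenovic, and N. Shah. 2020. Designing fairly fair classifiers via economic fairness notions. In *The Web Conference*, 1559–1569. Theorem numbers refer to the submitted version, *Economic Notions of Fairness for Machine Learning*.

[9] B. K. Natarajan. 1989. On learning sets and functions. *Machine Learning* 4.

[10] P. Okoroafor. 2026. Sample-optimal multi-group learning with an ERM oracle. arXiv:2610.15916.

[11] A. Pietsch. 1967. Absolut p-summierende Abbildungen in normierten Räumen. *Studia Mathematica* 28.

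[12] G. Pisier. 1981. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique.

[13] C. Tosh and D. Hsu. 2022. Simple and near-optimal algorithms for hidden stratification and multi-group learning. In *ICML*.

[14] A. B. Tsybakov. 2009. *Introduction to Nonparametric Estimation*. Springer.

[15] H. Varian. 1974. Equity, envy, and efficiency. *Journal of Economic Theory* 9, 63–91.

[16] R. Vershynin. 2018. *High-Dimensional Probability*. Cambridge University Press.

[17] B. Woodworth, S. Gunasekar, M. I. Ohannessian, and N. Srebro. 2017. Learning non-discriminatory predictors. In *COLT*, 1920–1953.
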